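\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\H{{\mathcal H}}
\def\LG{{\mathrm{L}\Gamma}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Shortfall risk, convexity, and an integral criterion for concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the integral criterion behind Lacker's characterization of concentration inequalities $\rho(\lambda X)\le\gamma(c\lambda)$ for shortfall risk measures. One application of the convexity of the loss function replaces the truncations and iterated limits of the original argument, and it gives an explicit constant. As printed in the 2015 preprint, with a moment bound on $X^+$ alone, the criterion fails in some cases. For centered families satisfying this bound, and for the whole of the original class of loss and shape functions, we determine exactly what must be added: bounded variances if $\gamma$ is quadratic at the origin, a uniform upper bound if the loss function is constant on the negative half-line, and nothing otherwise.
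\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to explain, by a short argument, why a single moment bound controls the risk of a financial loss at every level of leverage. Given a convex nondecreasing \emph{loss function} $\ell\ge0$ with $\ell(0)=1$, the \emph{shortfall risk measure} of F\"ollmer and Schied \cite{FS} is
\[
\rho(X)=\inf\{m\in\R:\E[\ell(X-m)]\le1\}.
\]
Lacker \cite{L} proposed to describe the liquidity risk of a loss $X$ by the curve $\lambda\mapsto\rho(\lambda X)$, and to bound this curve by a convex \emph{shape function} $\gamma$. Write $h=\ell\circ\gamma^*$, where $\gamma^*$ is the convex conjugate. His main theorem \cite[Theorem 3.9]{L} relates the following properties of a family of centered random variables, each required to hold uniformly over the family for some $c>0$:
\begin{enumerate}
\item the concentration inequality $\rho(\lambda X)\le\gamma(c\lambda)$, for all $\lambda\ge0$;
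\item a dual inequality of transport type;
\item the tail bound $P(X>t)\le1/h(ct)$, for all $t>0$;
\item a bound on the moment $\E[h(cX^+)]$.
\end{enumerate}
The difficult step is the \emph{integral criterion} $(4)\Rightarrow(1)$, stated in \cite[Theorem 3.6]{L} for pairs $(\ell,\gamma)$ in a class $\LG$. Its proof occupies the appendix of \cite{L}. It treats three types of pairs in turn, using truncation, estimates on derivatives, and iterated limits. We know of no other proof for general loss functions.

Our proof rests on the inequality
\begin{align}
\E\left[\ell\left(\frac{\lambda X}{n}-\gamma(\lambda)\right)\right]\le\frac1n\,\E\big[\ell(\lambda X-\gamma(\lambda))\big]+\left(1-\frac1n\right)\ell(-\gamma(\lambda)),\qquad n\ge1, \label{eq:mix}
\end{align}
which is just the convexity of $\ell$. Property (1) asks that the left side be at most one. On the right side, the first expectation may exceed one, while $\ell(-\gamma(\lambda))$ falls short of one. Under our hypotheses the excess is at most a fixed multiple of the deficit, so a single $n$ works for all $\lambda$. This is Theorem \ref{th:criterion}. It covers the three types together, and it uses none of the growth conditions in the definition of $\LG$.

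The statement itself needs a correction, independently of any method of proof. With a hypothesis on $X^+$ only, Theorems 3.6 and 3.9 of \cite{L} are not true in their printed generality, as Section \ref{se:counter} shows.\footnote{All references to \cite{L} are to the October 2015 arXiv version. We have not compared it with the journal version.} Theorem \ref{th:equivalence} therefore decides, for every pair in $\LG$ and every centered family satisfying (4), whether (1) holds. It does if and only if
\begin{itemize}
\item the variances are bounded, in case $\gamma(0)=\gamma'(0)=0$, and
\item the family is uniformly bounded above, in case $\ell=1$ on $(-\infty,0]$.
\end{itemize}
In all other cases (1) holds with no further condition. Thus we prove every true instance of the printed implication $(4)\Rightarrow(1)$. For the two-sided moment condition used in the introduction of \cite{L}, the variance bound is automatic. Two smaller corrections are also needed. Uncentered variables require a bound on $X^-$, and the implication $(4)\Rightarrow(3)$ requires in general a constant in front of the tail bound.

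For $\ell(x)=e^x$ the criterion is classical. It goes back to Kozachenko and Ostrovskii \cite{KO}, whose result Gozlan \cite{G} used to extend the integral criteria for transport inequalities of Djellout, Guillin and Wu \cite{DGW} and Bolley and Villani \cite{BV}. We borrow two ideas from this setting. The first is to use Young's inequality for large $\lambda$ and an expansion at the origin for small $\lambda$, as in \cite[Proposition 2.5.2]{V} and \cite[Proposition 2.13]{G}; the appendix of \cite{L} makes this division too. The second is the monotonicity of $(e^x-1-x)/x^2$, familiar from the proof of Bennett's inequality \cite{B}, \cite[Theorem 2.9]{BLM}. The subgaussian proofs also rely on the identity $e^{x+y}=e^xe^y$, and the role of \eqref{eq:mix} is to make such an identity unnecessary. For dynamic risk measures, concentration inequalities were obtained by different methods by Tangpi \cite{T}.

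Section \ref{se:prelim} collects the definitions. Section \ref{se:criterion} contains the proof of the criterion, and Section \ref{se:equivalence} deduces the full equivalence theorem. Examples and counterexamples follow in Section \ref{se:examples}. No result of \cite{L} is used.

\section{Shortfall risk preliminaries} \label{se:prelim}

We work on a probability space $(\Omega,\mathcal F,P)$, with the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$. The definitions of loss and shape functions, and of the classes $\LG$ and $\H$, are those of \cite{L}.

A \emph{loss function} is a convex nondecreasing $\ell:\R\to[0,\infty)$ with $\ell(0)=1<\ell(x)$ for $x>0$. We set $\ell(\infty)=\infty$, and we call $\ell$ \emph{flat} if $\ell=1$ on $(-\infty,0]$. By convexity and monotonicity, a loss function which is not flat satisfies $\ell(x)<1$ for every $x<0$.

A \emph{shape function} is a convex, nondecreasing, lower semicontinuous $\gamma:[0,\infty)\to[0,\infty]$ with $\gamma(0)<\infty$. Let $D=\{\lambda\ge0:\gamma(\lambda)<\infty\}$ and $\gamma^*(x)=\sup_{\lambda\in D}(\lambda x-\gamma(\lambda))$, with $\gamma^*(\infty)=\sup_x\gamma^*(x)$.

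Throughout, $\ell$ is a loss function, $\rho$ is its shortfall risk measure on $L^1$, $\gamma$ is a shape function, and
\begin{align}
h(x):=\ell(\gamma^*(x))=\sup_{\lambda\in D}\ell(\lambda x-\gamma(\lambda)). \label{eq:h}
\end{align}
The function $h$ is convex and nondecreasing, and $h(0)\le1$. For real $m$, monotone convergence shows that $\rho(Y)\le m$ if and only if $\E[\ell(Y-m)]\le1$. Hence, for $n>0$,
\begin{align}
\rho(\lambda X)\le\gamma(n\lambda)\ \ \forall\lambda\ge0
\quad\Longleftrightarrow\quad
\E\left[\ell\left(\frac{\lambda X}{n}-\gamma(\lambda)\right)\right]\le1\ \ \forall\lambda\in D. \label{eq:accept}
\end{align}

\begin{definition}
The pair $(\ell,\gamma)$ belongs to $\LG$ if $D\ne\{0\}$, if $h(x)/x^2\to\infty$ as $x\to\infty$, and if it is of one of three types:
\begin{enumerate}[(a)]
\item $\gamma(0)>0$ and $\gamma$ is not constant.
\item $\gamma(0)=0$; $\gamma$ is $C^1$ near $0$ with $\gamma'(0)>0$; $\ell$ is $C^1$ with $\ell'(0)>0$; and $x\ell'(x)/h(x)\to0$ as $x\to\infty$.
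\item $\gamma(0)=\gamma'(0)=0$; $\gamma$ is $C^2$ near $0$ with $\gamma''(0)>0$; $\ell$ is $C^2$ with $\ell'(0)>0$ and $\ell''$ nondecreasing; and $x^2\ell''(x)/h(x)\to0$ as $x\to\infty$.
\end{enumerate}
Derivatives of $\gamma$ at $0$ are one-sided. Note that $\ell$ can be flat only in type (a).
\end{definition}

\begin{definition}
We write $h\in\H$ if $h$ maps $[0,\infty)$ into $[1,\infty)$, is locally absolutely continuous, and satisfies $\int_0^\infty h'(t)/h(t/a)\,dt<\infty$ for some $a>0$.
\end{definition}

\section{The integral criterion} \label{se:criterion}

\subsection{A proof by convexity}

We begin with a comparison between $\ell(\theta y)$ and $\ell(y)$.

\begin{lemma} \label{le:scale}
For $\theta\in[0,1]$ and $y\in\R$ we have $\ell(\theta y)\le1+\theta\ell(y)$. If $\ell$ has a convex derivative, then also
\[
\ell(\theta y)\le1+\theta\ell'(0)y+\theta^2\left[\ell(y)+\ell(1)(y^-)^2\right].
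\]
\end{lemma}
\begin{proof}
The first bound is convexity. For the second, let $r(x)=\ell(x)-1-\ell'(0)x$. Difference quotients of a convex function are nondecreasing, so
\[
\frac{r(x)}{x^2}=\int_0^1\frac{\ell'(sx)-\ell'(0)}{x}\,ds
\]
is nondecreasing on $\R\setminus\{0\}$. Thus $r(\theta y)\le\theta^2r(y)\le\theta^2\ell(y)$ if $y\ge0$, and $r(\theta y)\le\theta^2y^2r(1)\le\theta^2y^2\ell(1)$ if $y<0$.
\end{proof}

\begin{theorem} \label{th:criterion}
Let $p\in\{1,2\}$, and suppose $b,\delta>0$ satisfy
\begin{align}
\gamma(2\delta)<\infty,\qquad\gamma(\theta\delta)\ge b\theta^p\ \text{ for }\theta\in[0,1],\qquad\beta:=1-\ell(-b)>0. \label{eq:hyp}
\end{align}
Let $X\in L^1$ satisfy $\E[h(X^+)]\le M<\infty$. If $p=1$, set $V=0$. If $p=2$, assume that $\ell$ has a convex derivative, that $\E X=0$, and that $\E[(X^-)^2]\le V<\infty$. Then $\rho(\lambda X)\le\gamma(n\lambda)$ for all $\lambda\ge0$, where
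\[
n=1+K/\beta,\qquad K=M+\ell(\gamma(2\delta))+\ell(1)\delta^2V.
\]
\end{theorem}
\begin{proof}
Fix $\lambda\in D$ and put $\theta=\min(\lambda/\delta,1)$. Since $\gamma(\lambda)\ge b\theta^p$, convexity of $\ell$ gives
\begin{align}
\ell(-\gamma(\lambda))\le\ell(-b\theta^p)\le1-\beta\theta^p. \label{eq:deficit}
\end{align}
We claim that
\begin{align}
\E[\ell(\lambda X-\gamma(\lambda))]\le1+K\theta^p. \label{eq:excess}
\end{align}
The left side is at most $M$ by \eqref{eq:h}, which settles the case $\theta=1$. Otherwise $\lambda=\theta\delta$. As $\delta X$ is the average of $2\delta X-\gamma(2\delta)$ and $\gamma(2\delta)$, we have $\E[\ell(\delta X)]\le M+\ell(\gamma(2\delta))$. Lemma \ref{le:scale} with $y=\delta X$ then gives $\E[\ell(\lambda X)]\le1+K\theta^p$; when $p=2$, the linear term has mean zero. Since $\gamma\ge0$, this proves \eqref{eq:excess}.

Inserting \eqref{eq:deficit} and \eqref{eq:excess} into \eqref{eq:mix}, we get
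\[
\E\left[\ell\left(\frac{\lambda X}{n}-\gamma(\lambda)\right)\right]\le1+\frac{K-(n-1)\beta}{n}\,\theta^p=1,
\]
and \eqref{eq:accept} completes the proof.
\end{proof}

\subsection{The class $\LG$}

To recover \cite[Theorem 3.6]{L} in corrected form, it remains only to check \eqref{eq:hyp} and to subtract the mean.

\begin{corollary} \label{co:LG}
Let $(\ell,\gamma)\in\LG$, with $\ell$ not flat. Let $p=1$ in types (a) and (b), and $p=2$ in type (c). For all $\kappa,M>0$ there is $n>0$ such that
\[
\rho(\lambda(X-\E X))\le\gamma(n\lambda),\quad\text{for all }\lambda\ge0,
\]
whenever $X\in L^1$ satisfies one of the following:
\begin{enumerate}[(i)]
\item $\E[h(\kappa X^+)]\le M$, $\E X=0$, and $p=1$.
\item $\E[h(\kappa X^+)]\le M$ and $\E[(X^-)^p]\le M$.
\item $\E[h(\kappa|X|)]\le M$.
\end{enumerate}
\end{corollary}
\begin{proof}
For small $\delta$, condition \eqref{eq:hyp} holds with $b=\gamma(0)$, $b=\gamma'(0)\delta$ and $b=\gamma''(0)\delta^2/4$ in the three types, respectively. In type (c), $\ell'$ is convex. Under (i), apply Theorem \ref{th:criterion} to $\kappa X$.

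Since $h(x)/x^2\to\infty$, there is a constant $C$ with
\begin{align}
x^2\le C+h(\kappa x),\quad\text{for all }x\ge0. \label{eq:square}
\end{align}
Hence (iii) implies (ii) with a larger $M$. Assume (ii), and let $Y=X-\E X$, so that $Y^+\le X^++M^{1/p}$. In each type $\gamma$ is nonconstant, so it grows at least linearly, and $h(s)<\infty$ for some $s>0$. With $\epsilon=\frac12\min(\kappa,sM^{-1/p})$ we have $\epsilon Y^+\le\max(\kappa X^+,s)$, and so $\E[h(\epsilon Y^+)]\le M+h(s)$. If $p=2$, then \eqref{eq:square} also gives $\E[Y^2]\le\E[X^2]\le C+2M$. Apply Theorem \ref{th:criterion} to $\epsilon Y$.
\end{proof}

\section{Tails, moments, and dual inequalities} \label{se:equivalence}

Let $\mathcal P^\infty$ be the set of probability measures $Q\ll P$ with bounded density. With $\ell^*(w)=\sup_{x\in\R}(wx-\ell(x))\ge-1$, define
\[
\alpha(Q)=\inf_{t>0}\frac1t\left(1+\E\left[\ell^*\left(t\frac{dQ}{dP}\right)\right]\right),\quad Q\in\mathcal P^\infty.
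\]
The next result is the corrected form of \cite[Theorem 3.9]{L}. Part (i) is routine. Its proof mostly follows \cite{L}, with the duality coming from \cite{BG,FS}, and we include it for completeness.

\begin{theorem} \label{th:equivalence}
Let $\Phi\subset L^1$ be a nonempty family of centered random variables, and consider the statements below.
\begin{enumerate}
\item[(1)] For some $c>0$, $\sup_{X\in\Phi}\rho(\lambda X)\le\gamma(c\lambda)$ for all $\lambda\ge0$.
\item[(2)] For some $c>0$, $\gamma^*(c\sup_{X\in\Phi}\E^Q[X])\le\alpha(Q)$ for all $Q\in\mathcal P^\infty$.
\item[(3)] For some $c>0$, $\sup_{X\in\Phi}P(X>t)\le1/h(ct)$ for all $t>0$.
\item[(3$'$)] For some $c,C>0$, $\sup_{X\in\Phi}P(X>t)\le C/h(ct)$ for all $t>0$.
\item[(4)] For some $c>0$, $\sup_{X\in\Phi}\E[h(cX^+)]<\infty$.
\end{enumerate}
The following hold.
\begin{enumerate}[(i)]
\item Always $(1)\Leftrightarrow(2)\Rightarrow(3)\Rightarrow(3')\Leftarrow(4)$. If $h\in\H$, then $(3')\Rightarrow(4)$. If $\sup_{X\in\Phi}P(X>0)<1$, for instance if $\Phi$ is finite, then $(4)\Rightarrow(3)$.
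\item Suppose $(\ell,\gamma)\in\LG$ and (4) holds.
\begin{itemize}
\item In type (b), and in type (a) with $\ell$ not flat, (1) holds.
\item In type (c), (1) holds if and only if $\sup_{X\in\Phi}\E[X^2]<\infty$.
\item If $\ell$ is flat, (1) holds if and only if $\sup_{X\in\Phi}\esssup X<\infty$.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $Y\in L^1$ we have
\[
\E[\ell(Y)]=\sup\left\{\E[WY-\ell^*(W)]:0\le W\in L^\infty\right\}.
\]
Indeed, Young's inequality gives one direction. For the other, take $W=\ell'_+(Y\wedge k)$, where $\ell'_+$ is the right derivative. Then $WY-\ell^*(W)\ge\ell(Y\wedge k)$, and we let $k\to\infty$. The choice $W=0$ contributes $\inf\ell\le1$, and every other $W$ has the form $t\,dQ/dP$. Thus $\E[\ell(Y)]\le1$ if and only if $\E^Q[Y]\le\alpha(Q)$ for all $Q\in\mathcal P^\infty$. Taking $Y=\lambda X/c-\gamma(\lambda)$ and using \eqref{eq:accept}, we see that (1) with constant $c$ is equivalent to (2) with constant $1/c$.

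Under (1), Markov's inequality and \eqref{eq:accept} give $\ell(\lambda t/c-\gamma(\lambda))P(X>t)\le1$ for $\lambda\in D$, and (3) follows from \eqref{eq:h}. Trivially (3) implies (3$'$). If (3$'$) holds, and $h\in\H$ with constant $a$, then (4) follows from
\[
\E[h(acX^+)]=h(0)+\int_0^\infty h'(t)P(acX>t)\,dt\le h(0)+C\int_0^\infty\frac{h'(t)}{h(t/a)}\,dt.
\]
If (4) holds with bound $M$, then $h(ct)P(X>t)\le M$, which is (3$'$). Moreover, for $\epsilon\in(0,1)$, convexity gives $h(\epsilon ct)\le1+\epsilon h(ct)$, and so $h(\epsilon ct)P(X>t)\le P(X>0)+\epsilon M$. If $\sup_{X\in\Phi}P(X>0)<1$, a small $\epsilon$ yields (3).

(ii) The first claim, and the ``if'' part of the second, are contained in Corollary \ref{co:LG}.

Suppose next that (1) holds in type (c). We look at the second order as $\lambda\downarrow0$, in the spirit of \cite[Lemma 2.1]{G}. First, $\ell''(0)>0$. Otherwise $\ell''$ would vanish on $(-\infty,0]$, and then $\ell'(0)>0$ would contradict $\ell\ge0$. Let $r(x)=\ell(x)-1-\ell'(0)x\ge0$ and $Z_\lambda=\lambda X-\gamma(c\lambda)$. For small $\lambda$, (1) and $\E X=0$ give $\E[r(Z_\lambda)]\le\ell'(0)\gamma(c\lambda)$. Since $Z_\lambda/\lambda\to X$, dividing by $\lambda^2/2$ and applying Fatou's lemma yields
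\[
\ell''(0)\,\E[X^2]\le c^2\ell'(0)\gamma''(0),\quad\text{for all }X\in\Phi.
\]

Finally, if $\ell$ is flat, then $\E[\ell(Y-m)]\le1$ exactly when $Y\le m$ a.s., so $\rho=\esssup$. Then (1) says that $\sup_{X\in\Phi}\esssup X\le c\inf_{\lambda>0}\gamma(\lambda)/\lambda$ for some $c>0$. The infimum is finite because $D\neq\{0\}$. It is positive because $\gamma(0)>0$ and $\gamma$ grows at least linearly.
\end{proof}

\begin{remark}
Let $(\ell,\gamma)\in\LG$, with $\ell$ not flat. If $\Phi=-\Phi$, then (4) bounds the variances, by \eqref{eq:square}. So if also $h\in\H$, all five statements are equivalent. The choice $\Phi=\{X,-X\}$ gives the two-sided equivalence announced in the introduction of \cite{L}, for centered $X$. The application to Lipschitz functions is also unaffected. If $(\Omega,d)$ is a metric space with its Borel $\sigma$-field and $\E[h(\kappa d(\cdot,x_0))]<\infty$, then Corollary \ref{co:LG}(iii) applies to $f-f(x_0)$, uniformly over all $1$-Lipschitz $f$.
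\end{remark}

\section{Examples} \label{se:examples}

\subsection{Pairs outside $\LG$}

Take $\ell(x)=((1+x)^+)^2$ and $\gamma(\lambda)=\lambda^2/2$. This pair is not in $\LG$, since $\ell$ is not $C^2$. But $\ell'$ is convex, and Theorem \ref{th:criterion} applies with $p=2$, $\delta=1$ and $b=1/2$. A centered $X$ with $X^+\in L^4$ and $X^-\in L^2$ therefore has a quadratically bounded risk profile.

Next take $\ell(x)=e^x$, with $\gamma(\lambda)=\lambda^2$ on $[0,1]$ and $\gamma=\infty$ elsewhere. Then $h(x)=e^{x-1}$ for $x\ge2$, so the growth condition in (c) fails. Theorem \ref{th:criterion} still applies, with $p=2$, $\delta=1/2$ and $b=1/4$. It gives the familiar bound on the moment generating function of a centered subexponential variable.

\subsection{Why the corrections are needed} \label{se:counter}

In \cite[Theorem 3.6]{L}, the conclusion of Corollary \ref{co:LG} is asserted for all pairs in $\LG$ under the sole hypothesis $\E[h(\kappa X^+)]\le M$. In \cite[Theorem 3.9]{L}, the implication $(4)\Rightarrow(1)$ is asserted for all pairs in $\LG$, and $(4)\Rightarrow(3)$ for all pairs. The following examples, on a nonatomic space, show that these assertions need amending.

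\subsubsection{Unbounded variance}
Let $\ell(x)=e^x$ and $\gamma(\lambda)=\lambda^2/2$, a pair of type (c) with $h(x)=e^{x^2/2}$ for $x\ge0$. For $\epsilon\in(0,1)$, let $X_\epsilon$ equal $1$ with probability $1-\epsilon$ and $1-1/\epsilon$ with probability $\epsilon$. These variables are centered, and they satisfy (4) because $X_\epsilon\le1$. However, $\sup_\epsilon P(X_\epsilon>1/2)=1>1/h(c/2)$ for every $c>0$. Hence (3) fails, and so does (1).

\subsubsection{A flat loss function}
Let $\ell(x)=e^{x^+}$ and $\gamma(\lambda)=1+\lambda^2/2$, a pair of type (a) with $h(x)=\exp((x^2/2-1)^+)$ for $x\ge0$. A standard normal $X$ has $\E[h(|X|/2)]<\infty$, but $\rho(\lambda X)=\infty$ for every $\lambda>0$. Flat loss functions are excluded by assumption in Lacker's later paper \cite[Section 4.1]{L2}.

\subsubsection{Uncentered variables}
Let $\ell(x)=e^x$ and $\gamma(\lambda)=\lambda+\lambda^2/2$, a pair of type (b). Let $X_N$ equal $0$ or $-2N$ with equal probabilities. Then $X_N^+=0$, while $\rho(X_N-\E X_N)=\log\cosh N\to\infty$. Thus the bound on $X^-$ in Corollary \ref{co:LG}(ii) cannot be dropped, even when $p=1$.

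\end{document}
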